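\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{main}{Main Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{keyLem}{Key-Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\begin{center}
\textbf{\Large THE STATES APPROXIMATELY REACHABLE \\ BY TEMPERATURE CONTROL \\ IN 1D KWC SYSTEMS WITH \\[1ex] DYNAMIC BOUNDARY CONDITIONS}\footnotemark[1]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\footnotetext[1]{AMS Subject Classification: 93B03, 93B05, 35K59, 35B50, 74N20.\\
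Keywords: KWC system, grain boundary motion, dynamic boundary condition, temperature control, reachable set, corner cutting, cost of fast controls}
\bigskip

\noindent
{\bf Abstract.}
We determine which states of a one-dimensional Kobayashi--Warren--Carter system can be approached when only the interior and boundary temperatures are controlled. The controls are unrestricted in size, and the weight $\alpha$ of the total variation is non-constant. In the limit of short control times, the orientation order can be brought close to any target. The orientation angle can be brought close to a profile $\varphi$ if and only if $\varphi$ and the initial angle satisfy an explicit family of inequalities. For $\varphi\in H^1_0$, these amount to one pointwise inequality involving a monotone map. If the coefficient $\alpha_0$ of the time-derivative does not depend on time, longer control times give nothing more. The criterion is the same for the singular and the regularized systems. It also describes the closure of the reachable set of the 1D linear diffusion equation with zero Dirichlet data and arbitrary diffusivity. Finally, for the singular system, the two boundary temperatures alone produce an exact single crystal in any time $\tau>0$. If the initial angle does not vanish identically near the midpoint, the least cost of bringing the angle to zero is $\exp\frac{1+o(1)}{16\tau}$ as $\tau\downarrow0$.

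\newpage

\section*{Introduction}

Fix $0<T<\infty$, and put $\Omega:=(0,1)$, $\Gamma:=\{0,1\}$, $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\Gamma$. The base spaces are
\[
H:=L^2(\Omega),\quad H_\Gamma:=\mathbb R^\Gamma,\quad \mathbb X:=H\times H_\Gamma,\quad \mathscr H:=L^2(0,T;H),\quad \mathfrak X:=L^2(0,T;\mathbb X).
\]
For $\varepsilon\ge0$, we study the following state-system (S)$_\varepsilon$ for $[\bm\eta,\theta]=[\eta,\eta_\Gamma,\theta]$:
\begin{equation}\label{S1}
\begin{cases}
\partial_t\eta-\partial_x^2\eta+g(\eta)+\alpha'(\eta)\sqrt{\varepsilon^2+|\partial_x\theta|^2}=u&\text{in }Q,\\
\partial_t\eta_\Gamma(t,\ell)+(-1)^{\ell-1}\partial_x\eta(t,\ell)=u_\Gamma(t,\ell),&(t,\ell)\in\Sigma,\\
\eta=\eta_\Gamma\text{ on }\Sigma,\qquad \bm\eta(0)=\bm\eta_0;
\end{cases}
\end{equation}
\begin{equation}\label{S2}
\begin{cases}
\displaystyle\alpha_0(t,x)\partial_t\theta-\partial_x\Bigl(\alpha(\eta)\frac{\partial_x\theta}{\sqrt{\varepsilon^2+|\partial_x\theta|^2}}+\nu^2\partial_x\theta\Bigr)=0&\text{in }Q,\\
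\theta=0\text{ on }\Sigma,\qquad\theta(0)=\theta_0.
\end{cases}
\end{equation}
It derives from the grain boundary model of Kobayashi--Warren--Carter \cite{KWC}. The unknowns $\eta$ and $\theta$ are the orientation order and the orientation angle of a polycrystal, and a grain is an interval on which $\theta$ is constant. The control $\bm u=[u,u_\Gamma]\in\mathfrak X$ represents the interior and boundary temperatures. The physical model corresponds to $\varepsilon=0$.

Kubota--Nakayashiki--Shirakawa \cite{KNS} introduced this system, with an additional control on the right-hand side of \eqref{S2}. They proved its well-posedness, the existence of controls which best track a given target, and necessary optimality conditions. Results of the same kind are known for other boundary conditions \cite{AKSY1}, in higher dimensions \cite{AKSY2}, and for pseudo-parabolic variants \cite{AMS}. These works do not say which targets can in fact be approached. Moreover, the additional control rotates the crystal lattice directly, which a heat treatment does not do. We therefore remove it, and consider the following problem.

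\begin{description}
\item[\textmd{(RP)$_\varepsilon$}] For $0<\tau\le T$, describe the \emph{approximately reachable set}
\[
\mathscr R_\varepsilon(\tau):=\text{the closure in $\mathbb X\times H$ of }\bigl\{[\bm\eta(t),\theta(t)]\bigm|0<t\le\tau,\ \bm u\in\mathfrak X\bigr\}.
\]
\end{description}

The temperature acts on $\theta$ only through a diffusion coefficient. Hence (RP)$_\varepsilon$ contains a question about diffusion in general: which profiles can $\partial_t\theta=\partial_x(a\,\partial_x\theta)$ produce from $\theta_0$, when $a=a(t,x)>0$ is arbitrary? Several obstructions are classical. Convex entropies and the total variation cannot increase, and neither can the number of oscillations \cite{Matano,EW}. These conditions are not sufficient. A translate of a single grain satisfies all of them, but it cannot be approached (Remark \ref{R:grain}).

The closest complete answer concerns monotone profiles on the line. There $\mu=\partial_x\theta$ is a positive measure which solves $\partial_t\mu=\partial_x^2(a\mu)$. The relevant relation is then the convex order of Strassen \cite{Strassen} and Kellerer \cite{Kellerer}, and Chacon--Walsh \cite{CW} realized it by cutting a potential with straight lines. For averaging along the edges of a path graph, Hay--Schiff--Fisch \cite{HSF} found the closed convex hull of the reachable set, again for monotone data, and Vilkas \cite{Vilkas} studied the largest value attainable at one vertex of a graph. If distant regions may be averaged, even rearrangements can be approximated \cite{KF}. The replacement of arcs by chords is also studied in geometric design, under the name of corner cutting \cite{deBoor,GM}. We know of no earlier characterization for local diffusion on an interval with non-monotone data. Under the boundary condition in \eqref{S2}, every non-zero profile is non-monotone.

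We address two issues:
\begin{itemize}
\item[$\sharp\,1)$] a necessary and sufficient condition for approximate reachability;
\item[$\sharp\,2)$] exact controllability through the dynamic boundary condition alone.
\end{itemize}
The answer to $\sharp\,1)$ is a relation $\varphi\preceq\theta_0$, given in Definition \ref{D:order}. It is easy to state when $\alpha_0\equiv1$ and $\varphi\in H^1_0(\Omega)$. Let $P$ be a primitive of $\theta_0$. Then $\varphi\preceq\theta_0$ if and only if there are a primitive $\Phi$ of $\varphi$ and a nondecreasing map $y:[0,1]\to[0,1]$ such that
\begin{equation}\label{intro}
\Phi''(x)\,\bigl[P(y(x))-\Phi(x)-\Phi'(x)(y(x)-x)\bigr]\le0\quad\text{for a.e. }x\in\Omega.
\end{equation}
In words, a point can travel from left to right on the graph of $P$, keeping above the moving tangent of $\Phi$ where $\Phi$ is concave, and below it where $\Phi$ is convex.

We work under the hypotheses of \cite{KNS}, and assume in addition that $\alpha$ is not constant. As in \cite{KNS}, no bound is imposed on the controls or on $\eta$. The results form three Main Theorems.

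\begin{description}
\item[Main Theorem 1.] Description of the reachable sets, for every $\varepsilon\ge0$.
\item[~~(I-A)(Short times)] $\bigcap_\tau\mathscr R_\varepsilon(\tau)=\mathbb X\times\{\varphi\mid\varphi\preceq\theta_0\}$.
\item[~~(I-B)(All times)] If $\alpha_0$ does not depend on $t$, each $\mathscr R_\varepsilon(\tau)$ equals this set.
\item[~~(I-C)(Linear diffusion)] The same relation governs approximate reachability for the linear Dirichlet problem with arbitrary diffusivity.
\end{description}
\begin{description}
\item[Main Theorem 2.] Equivalent forms of the criterion.
\item[~~(II-A)(Finite procedures)] A step function with $m$ jumps which satisfies the criterion is obtained exactly by at most $3m+1$ elementary averagings.
\item[~~(II-B)(Pointwise form)] For $H^1_0$-targets, the criterion is \eqref{intro}, with a weight if $\alpha_0\not\equiv1$.
\item[~~(II-C)(Single humps)] For nonnegative unimodal profiles and unit weight, it has a closed form.
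\end{description}
\begin{description}
\item[Main Theorem 3.] Control by the two boundary temperatures, when $\varepsilon=0$.
\item[~~(III-A)(Exact controllability)] Every initial state can be steered, in any positive time, to any constant equilibrium with $\theta=0$.
\item[~~(III-B)(Cost)] The cost of achieving $\theta(\tau)=0$ is at most $\exp\frac{1+o(1)}{16\tau}$, and this is sharp when $\frac12\in\operatorname{supp}\theta_0$.
\end{description}

The necessity of the criterion comes from two nested maximum principles. The first traces the extrema of $\theta$ backward in time, as in the theory of the lap-number \cite{Matano}. The second is applied to primitives of $\theta$ between these traces. The main point of the paper is that the resulting inequalities are also sufficient. We prove this by a construction on polygons, and then realize each step of the construction by a short and strong pulse, a familiar device in multiplicative control \cite{Khapalov}.

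Section 1 contains the definitions, and Section 2 the auxiliary results. The Main Theorems are stated in Section 3, and their proofs occupy Sections 4--6. Section 7 is an appendix, in which Theorem \ref{T:nec} on the necessity is proved by time-discretization.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
We put $V_0:=H^1_0(\Omega)$ and $\mathbb W:=\{[w,w_{|\Gamma}]\mid w\in H^1(\Omega)\}\subset\mathbb X$. A bold letter denotes a function together with its boundary component. We also put
\[
f_\varepsilon(\xi):=\sqrt{\varepsilon^2+\xi^2},\quad \rho:=\alpha_0(0,\cdot),\quad\kappa:=|\partial_t\alpha_0|_{L^\infty(Q)},\quad L_g:=|g'|_{L^\infty(\mathbb R)}.
\]
The weight $\rho$ is Lipschitz and positive on $[0,1]$. We write $(\varphi,\psi)_\rho:=\int_\Omega\rho\varphi\psi\,dx$, with norm $|\cdot|_\rho$. At a Lebesgue point, $\varphi(x)$ means the Lebesgue value. The total variation of the zero-extension of $\varphi\in H$ is denoted by $\Var(\varphi)$. It is weakly lower semi-continuous on $H$, and its sublevel sets are compact in $H$.
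\medskip

\noindent\underline{\textbf{\textit{The relation $\preceq$.}}}
For $\varphi\in H$, $x\in[0,1]$ and $k\in\mathbb R$, let
\[
F_\varphi(x,k):=\int_0^x\rho(s)\bigl(\varphi(s)-k\bigr)\,ds.
\]

\begin{definition}\label{D:order}
A \emph{zigzag} of $\varphi\in H$ is a sequence $0=x_0<x_1<\dots<x_n=1$, $n\ge2$, with the following property. The points $x_1,\dots,x_{n-1}$ are Lebesgue points of $\varphi$, and for the \emph{levels}
\[
k_0:=0,\qquad k_j:=\varphi(x_j)\ \ (0<j<n),\qquad k_n:=0,
\]
the signs $\sigma_j:=\sgn(k_{j-1}-k_j)$, $j=1,\dots,n$, are non-zero and alternate. We denote by $K_j$ the closed interval with end-points $k_{j-1}$ and $k_j$.

Let $\psi\in H$ and $\delta\ge0$. We write $\varphi\preceq_\delta\psi$ if there is $c\in\mathbb R$ such that every zigzag of $\varphi$ admits points $0=y_0\le y_1\le\dots\le y_n=1$ with
\begin{equation}\label{order}
\max_{[x_{j-1},x_j]}\sigma_j\bigl(F_\varphi(\cdot,k)+c\bigr)\le\max_{[y_{j-1},y_j]}\sigma_jF_\psi(\cdot,k)+\delta
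\end{equation}
for all $k\in K_j$ and $j=1,\dots,n$. We write $\preceq$ for $\preceq_0$, and put $\mathscr D(\psi):=\{\varphi\in H\mid\varphi\preceq\psi\}$.
\end{definition}

The zero function has no zigzag, so that $0\in\mathscr D(\psi)$. The constant $c$ will account for the total flux through the end $x=0$.
\medskip

\noindent\underline{\textbf{\textit{Elementary averagings.}}}

\begin{definition}
Let $I$ be a relatively open subinterval of $[0,1]$. Let $X_I$ be the space of functions in $H$ which are constant on $I$, the constant being $0$ if $I\cap\Gamma\ne\emptyset$. The \emph{flash} on $I$ is the $(\cdot,\cdot)_\rho$-orthogonal projection $\Pi_I$ onto $X_I$.
\end{definition}

Thus a flash replaces a function on $I$ by its weighted mean, or by the boundary value $0$ if $I$ meets $\Gamma$. It changes nothing outside $I$.

\section{Auxiliary results}

The assumptions (A0)--(A2) of Section 3 are in force. From now on, $C$ denotes positive constants which may depend on $T$, $\varepsilon$, the coefficients and the initial data, but never on the control.

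\subsection{Known results and a priori estimates}

\begin{proposition}[{\cite[Main Theorem 1]{KNS}}]\label{P:wp}
For $\varepsilon\ge0$ and $\bm u\in\mathfrak X$, the system {\rm(S)}$_\varepsilon$ has a unique solution in the following sense. We have
\[
\bm\eta\in W^{1,2}(0,T;\mathbb X)\cap L^\infty(0,T;\mathbb W),\qquad\theta\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0),
\]
the initial conditions hold, and for a.e.\ $t$, all $\bm w\in\mathbb W$ and all $\psi\in V_0$,
\begin{gather}
(\partial_t\bm\eta,\bm w)_{\mathbb X}+(\partial_x\eta,\partial_xw)_H+\bigl(g(\eta)+\alpha'(\eta)f_\varepsilon(\partial_x\theta),w\bigr)_H=(\bm u,\bm w)_{\mathbb X},\notag\\
(\alpha_0\partial_t\theta,\theta-\psi)_H+\nu^2(\partial_x\theta,\partial_x(\theta-\psi))_H+\int_\Omega\alpha(\eta)\bigl(f_\varepsilon(\partial_x\theta)-f_\varepsilon(\partial_x\psi)\bigr)dx\le0.\label{VI}
\end{gather}
The functions $\eta$ and $\theta$ are continuous on $\overline Q$. For fixed data, they converge uniformly to the solution of {\rm(S)}$_0$ as $\varepsilon\downarrow0$.
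\end{proposition}

The next result is used only for (III-A).

\begin{proposition}[{\cite[Chapter I]{FI}}]\label{P:FI}
Let $D$ be a bounded open interval, let $\omega\subset D$ be non-empty and open, and let $t_1<t_2$. Let $\tilde g\in C^1(\mathbb R)$ be globally Lipschitz with $\tilde g(0)=0$. For each $z_1\in H^1_0(D)$ there is $v\in L^2((t_1,t_2)\times D)$, vanishing for $x\notin\omega$, such that the solution of
\[
\partial_tz-\partial_x^2z+\tilde g(z)=v,\qquad z_{|\partial D}=0,\qquad z(t_1)=z_1
\]
satisfies $z(t_2)=0$.
\end{proposition}

Since $f_\varepsilon(\xi)-\varepsilon\le|\xi|$, the inequality \eqref{VI} gives, for all $\psi\in V_0$ and a.e.\ $t$,
\begin{align}\label{energy}
\frac12\frac d{dt}&|\sqrt{\alpha_0}(\theta-\psi)|_H^2+\frac{\nu^2}2|\partial_x\theta|_H^2+\int_\Omega\alpha(\eta)\bigl(f_\varepsilon(\partial_x\theta)-\varepsilon\bigr)dx\notag\\
&\le\frac\kappa2|\theta-\psi|_H^2+\frac{\nu^2}2|\partial_x\psi|_H^2+\int_\Omega\alpha(\eta)|\partial_x\psi|\,dx.
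\end{align}
Taking $\psi=0$ and using Gronwall's lemma, we get, for every control,
\begin{equation}\label{apriori}
|\theta|_{C([0,T];H)}+|f_\varepsilon(\partial_x\theta)|_{\mathscr H}+\int_Q\alpha(\eta)\bigl(f_\varepsilon(\partial_x\theta)-\varepsilon\bigr)dxdt\le C.
\end{equation}

\begin{lemma}\label{L:heat}
Let $\bm r\in W^{1,2}(0,T;\mathbb X)\cap L^\infty(0,T;\mathbb W)$ satisfy $\bm r(0)=\bm\eta_0$ and
\[
(\partial_t\bm r,\bm w)_{\mathbb X}+(\partial_xr,\partial_xw)_H=(\bm b,\bm w)_{\mathbb X}\quad\text{for all }\bm w\in\mathbb W\text{ and a.e. }t,
\]
where $\bm b=[b,b_\Gamma]\in\mathfrak X$ and $|b|\le L_g|r|+b_0$ with $b_0\in\mathscr H$. Then
\[
|\partial_t\bm r|_{\mathfrak X}+|r|_{C(\overline Q)}\le C\bigl(1+|b_0|_{\mathscr H}+|b_\Gamma|_{L^2(0,T;H_\Gamma)}\bigr).
\]
\end{lemma}

\begin{proof}
The chain rule for the Dirichlet integral on $\mathbb X$ gives
$|\partial_t\bm r|^2_{\mathbb X}+\frac12\frac d{dt}\bigl(|\partial_xr|_H^2+|\bm r|_{\mathbb X}^2\bigr)=(\bm b+\bm r,\partial_t\bm r)_{\mathbb X}$.
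Apply Young's inequality, Gronwall's lemma and the embedding $H^1(\Omega)\subset C(\overline\Omega)$.
\end{proof}

\subsection{The relation $\preceq$ along diffusions}

\begin{lemma}\label{L:closed}
Suppose that $\varphi_p\preceq_{\delta_p}\psi_p$ for $p\in\mathbb N$, that $\varphi_p\to\varphi$ and $\psi_p\to\psi$ weakly in $H$, and that $\delta_p\to\delta$. Then $\varphi\preceq_\delta\psi$.
\end{lemma}

\begin{proof}
We may assume $\varphi\neq0$, so that $\varphi$ has a zigzag. Let $c_p$ be the constants of Definition \ref{D:order}. For each $k$, the functions $F_{\varphi_p}(\cdot,k)$ and $F_{\psi_p}(\cdot,k)$ converge uniformly to $F_\varphi(\cdot,k)$ and $F_\psi(\cdot,k)$.

Take any zigzag $\{x_j\}$ of $\varphi$, and let $0<j<n$. On a small interval centred at $x_j$, the mean of $\varphi_p$ converges to that of $\varphi$, which is close to $k_j$. This interval contains a Lebesgue point of $\varphi_p$ at which $\sigma_{j+1}\varphi_p$ is at least its mean. A diagonal choice gives Lebesgue points $x_j^p\to x_j$ with
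\[
\liminf_{p\to\infty}\sigma_{j+1}\bigl(\varphi_p(x_j^p)-k_j\bigr)\ge0.
\]
For large $p$, these points and $0$, $1$ form a zigzag of $\varphi_p$ with the same signs $\sigma_j$. Each interior point of $K_j$ belongs to the corresponding interval $K_j^p$ for large $p$. Let $y_j^p$ be the points given by Definition \ref{D:order}.

For one fixed zigzag, the inequalities \eqref{order} with $j=1,2$ bound $c_p$ from both sides, because $\sigma_1=-\sigma_2$. We pass once and for all to a subsequence with $c_p\to c$. For an arbitrary zigzag, we pass to a further subsequence with $y_j^p\to y_j$. In the limit, \eqref{order} holds for $k$ in the interior of $K_j$, and hence on $K_j$ by continuity.
\end{proof}

\begin{theorem}\label{T:nec}
Let $a\in L^\infty(Q)$ have a positive essential infimum, and let $\theta\in L^2(0,T;V_0)\cap W^{1,2}(0,T;V_0^*)$ be the weak solution of
\begin{equation}\label{lin}
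\alpha_0\partial_t\theta=\partial_x(a\,\partial_x\theta),\qquad\theta(0)=\theta_0\in V_0.
\end{equation}
Then, for every $t\in(0,T]$,
\begin{equation}\label{nec}
\Var(\theta(t))\le\Var(\theta_0),\qquad\theta(t)\preceq_{\delta}\theta_0\ \text{ with }\delta:=4\kappa t|\theta_0|_{L^\infty(\Omega)}.
\end{equation}
\end{theorem}

The proof is given in Section 7.

\begin{corollary}\label{C:nec}
For every $\varepsilon\ge0$ and $\bm u\in\mathfrak X$, the solution of {\rm(S)}$_\varepsilon$ satisfies \eqref{nec}. In particular, all the profiles $\theta(t)$ lie in one compact subset of $H$.
\end{corollary}

\begin{proof}
If $\varepsilon>0$, then \eqref{VI} gives \eqref{lin} with the bounded coefficient $a=\nu^2+\alpha(\eta)/f_\varepsilon(\partial_x\theta)$. For $\varepsilon=0$, let $\varepsilon\downarrow0$ and use Proposition \ref{P:wp} and Lemma \ref{L:closed}.
\end{proof}

\section{Main Theorems}

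We make the following assumptions.
\begin{itemize}
\item[(A0)] $\nu>0$ and $[\bm\eta_0,\theta_0]\in\mathbb W\times V_0$.
\item[(A1)] $\alpha_0\in W^{1,\infty}(Q)$ and $\alpha\in C^2(\mathbb R)$ are bounded below by some $\delta_*>0$. The function $\alpha$ is convex, $\alpha'(0)=0$, and $\alpha$ and $\alpha\alpha'$ are Lipschitz on $\mathbb R$.
\item[(A2)] $g\in C^1(\mathbb R)$ is Lipschitz on $\mathbb R$ and has a nonnegative primitive.
\item[(A3)] $\alpha$ is not constant.
\end{itemize}
The first three are those of \cite{KNS}. Without (A3), the temperature has no effect on $\theta$. An example is $\alpha(\eta)=\sqrt{1+\eta^2}$. The substitution $\eta\mapsto-\eta$ preserves the form of the system and the assumptions. By convexity and (A3), we may therefore suppose that, for some $c_*>0$,
\begin{equation}\label{growth}
\alpha(s)\ge c_*\bigl(1+\max\{s,0\}\bigr)\quad\text{for all }s\in\mathbb R.
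\end{equation}

\begin{main}\label{M1}
Assume {\rm(A0)--(A3)}, and let $\varepsilon\ge0$.
\begin{itemize}
\item[{\rm(I-A)}] $\displaystyle\bigcap_{0<\tau\le T}\mathscr R_\varepsilon(\tau)=\mathbb X\times\mathscr D(\theta_0)$.
\item[{\rm(I-B)}] If $\alpha_0$ does not depend on $t$, then $\mathscr R_\varepsilon(\tau)=\mathbb X\times\mathscr D(\theta_0)$ for every $\tau\in(0,T]$.
\item[{\rm(I-C)}] If $\alpha_0$ does not depend on $t$, then $\mathscr D(\theta_0)$ is also the closure in $H$ of the set of final values $\theta(T)$ of \eqref{lin}, where $a$ ranges over all functions in $L^\infty(Q)$ with positive essential infimum.
\end{itemize}
\end{main}

\begin{remark}
The set $\mathscr D(\theta_0)$ depends only on $\theta_0$ and $\rho$, and not on $\varepsilon$, $\nu$, $\alpha$, $g$ or $\bm\eta_0$. In (I-A) and (I-B), the stopping time $t\le\tau$ is free. This cannot be avoided. If $\varepsilon=\kappa=0$ and $T$ is large, then \eqref{energy} with $\psi=0$ forces $\theta(T)=0$ for every control.
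\end{remark}

We call $\varphi\in L^\infty(\Omega)\setminus\{0\}$ a \emph{hump} if it is nonnegative, nondecreasing up to some point and nonincreasing after it. For $0\le k<|\varphi|_{L^\infty(\Omega)}$, we then denote by $l_\varphi(k)<r_\varphi(k)$ the end-points of the interval $\{\varphi>k\}$.

\begin{main}\label{M2}
Assume {\rm(A0)--(A3)}, and let $\varphi,\psi\in H$.
\begin{itemize}
\item[{\rm(II-A)}] $\mathscr D(\psi)$ is the closure in $H$ of the set of functions obtained from $\psi$ by finitely many flashes. If $\varphi\in\mathscr D(\psi)$ is a step function whose zero-extension has $m$ jumps, then $\varphi$ is obtained from $\psi$ exactly, by at most $3m+1$ flashes.
\item[{\rm(II-B)}] Let $\varphi\in V_0$. Then $\varphi\preceq\psi$ if and only if there are $c\in\mathbb R$ and a nondecreasing map $y:[0,1]\to[0,1]$ such that
\begin{equation}\label{pointwise}
\varphi'(x)\bigl[F_\psi(y(x),\varphi(x))-F_\varphi(x,\varphi(x))-c\bigr]\le0\quad\text{for a.e. }x\in\Omega.
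\end{equation}
\item[{\rm(II-C)}] Let $\rho\equiv1$, let $\varphi$ and $\psi$ be humps, and put $k_*:=|\varphi|_{L^\infty(\Omega)}$. Then $\varphi\preceq\psi$ if and only if $k_*\le|\psi|_{L^\infty(\Omega)}$ and
\begin{equation}\label{hump}
\max_{0\le k\le k_*}\int_0^k(l_\varphi-l_\psi)+\max_{0\le k\le k_*}\int_0^k(r_\psi-r_\varphi)\le\int_\Omega(\psi-\varphi)\,dx.
\end{equation}
\end{itemize}
\end{main}

\begin{remark}\label{R:grain}
Let $\rho\equiv1$ and $\lambda>0$. For characteristic functions of intervals, (II-C) reads
\[
\lambda\chi_{(a',b')}\preceq\chi_{(a,b)}\iff\lambda\le\frac{b-a}{\max\{b,b'\}-\min\{a,a'\}}.
\]
Thus a grain of width $w$ which is moved by a distance $d$ can keep the fraction $w/(w+d)$ of its misorientation, and no more.
\end{remark}

\begin{main}\label{M3}
Assume {\rm(A0)--(A3)}, and let $\varepsilon=0$ and $u=0$.
\begin{itemize}
\item[{\rm(III-A)}] For every $\tau\in(0,T]$ and every zero $\eta_*$ of $g$, there is $u_\Gamma\in L^2(0,\tau;H_\Gamma)$ such that $\eta(\tau)\equiv\eta_*$ and $\theta(\tau)\equiv0$ on $\overline\Omega$.
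\item[{\rm(III-B)}] The cost $\mathcal C(\tau):=\inf\{|u_\Gamma|_{L^2(0,\tau;H_\Gamma)}\mid\theta(\tau)=0\}$ is finite for every $\tau\in(0,T]$, and $\limsup_{\tau\downarrow0}\tau\log\mathcal C(\tau)\le\frac1{16}$. If $\frac12\in\operatorname{supp}\theta_0$, then
\[
\lim_{\tau\downarrow0}\tau\log\mathcal C(\tau)=\frac1{16}.
\]
\end{itemize}
\end{main}

\section{Proof of Main Theorem \ref{M1}}

We first show that every element of $\mathscr D(\psi)$ can be approximated by applying flashes to $\psi$. We then realize flashes by temperature controls.

\subsection{From the inequalities to flashes}\label{SS:geom}

The map $x\mapsto\int_0^x\rho\,/\int_0^1\rho$ is an increasing $C^1$-diffeomorphism of $[0,1]$. It preserves Lebesgue points, and it transforms the relation $\preceq$, the flashes and the condition \eqref{pointwise} into those for the unit weight. In this Subsection we therefore assume $\rho\equiv1$.

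We let flashes act on primitives. The flash on $(a,b)$ replaces a primitive $P$ on $[a,b]$ by its chord. The flash on $[0,b)$ replaces it there by the constant $P(b)$, and the flash on $(a,1]$ by the constant $P(a)$. Flashes on empty intervals are omitted.

Let $R$ be a non-constant, continuous, piecewise affine function on $[0,1]$. Extend it continuously to $\mathbb R$ by constants, and let $0\le q_1<\dots<q_m\le1$ be the corners of the extension. Let $L_0,\dots,L_m$ be the affine functions on $\mathbb R$ which coincide with its successive pieces, and let $\lambda_0,\dots,\lambda_m$ be their slopes. Put
\[
e_i:=\sgn(\lambda_{i-1}-\lambda_i),\qquad w_i(s):=\begin{cases}L_i(s),&s\le q_i,\\L_{i-1}(s),&s\ge q_i,\end{cases}\qquad i=1,\dots,m.
\]
Since $\lambda_0=\lambda_m=0$, both signs occur among the $e_i$, and $m\ge2$. Note that
\begin{equation}\label{wedge}
e_iw_i=\max\{e_iL_{i-1},e_iL_i\}.
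\end{equation}
A \emph{visit} of $P$ to $R$ is a sequence $0\le s_1\le\dots\le s_m\le1$ such that
\begin{equation}\label{visit}
e_i\bigl(P(s_i)-w_i(s_i)\bigr)\ge0,\qquad i=1,\dots,m.
\end{equation}
Geometrically, the graph of $P$ meets, in the correct order, the wedges which are vertically opposite to the corners of $R$.

\begin{keyLem}\label{K1}
If a primitive $P$ has a visit to $R$, then at most $2m+1$ flashes transform $P$ into $R$.
\end{keyLem}

\begin{proof}
We use induction on $m$, and distinguish two cases. The first cannot occur when $m=2$.

\emph{Case 1: some visit has $s_i=s_{i+1}$ for an index $i$ with $e_i=e_{i+1}$.} The slopes $\lambda_{i-1},\lambda_i,\lambda_{i+1}$ are strictly monotone, so $L_{i-1}$ and $L_{i+1}$ cross over a point of $(q_i,q_{i+1})$. Prolonging these two pieces up to the crossing gives a function $R'$ with $m-1$ corners. The new corner has the sign $e_i$, and the other functions $w_j$ are unchanged. By \eqref{wedge}, deleting $s_{i+1}$ gives a visit of $P$ to $R'$. Hence at most $2m-1$ flashes produce $R'$, and the flash on $(q_i,q_{i+1})$ then produces $R$.

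\emph{Case 2: there is no such visit.} We first find a visit with
\begin{equation}\label{tight}
P(s_i)=w_i(s_i),\qquad i=1,\dots,m.
\end{equation}
Suppose that \eqref{visit} is strict for some $i$. Put $i':=i+1$ if $i<m$, and $i':=m-1$ if $i=m$. Keeping the other points fixed, slide $s_i$ toward $s_{i'}$, and stop when equality first holds. This happens no later than at $s_{i'}$. Otherwise we would get a visit with $s_i=s_{i'}$ and strict inequality for $i$. Since we are in Case 2, $e_{i'}=-e_i$. If $L$ is the piece joining these two corners, \eqref{wedge} would give both $e_i(P-L)(s_i)>0$ and $e_i(P-L)(s_i)\le0$, which is impossible. Treating each index in turn, we obtain \eqref{tight}.

Next, apply the flashes on $[0,s_1),(s_1,s_2),\dots,(s_{m-1},s_m),(s_m,1]$. After these at most $m+1$ flashes:
\begin{itemize}
\item[$(\star)$] \eqref{tight} holds, $P$ is affine on each $[s_i,s_{i+1}]$, and $P$ is constant on $[0,s_1]$ and on $[s_m,1]$.
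\end{itemize}
It remains to move each $s_i$ to $q_i$ by one flash, preserving $(\star)$.

Suppose that $s_i<q_i$ for some $i$, and take the largest such $i$. Then $P(s_i)=L_i(s_i)$. If $i<m$, then $s_{i+1}\ge q_{i+1}$, so that $P(s_{i+1})=L_i(s_{i+1})$, and $P=L_i$ on $[s_i,s_{i+1}]$. If $i=m$, then $P=L_m$ on $[s_m,1]$, since both are constant there. In either case this interval contains $q_i$, whence $P(q_i)=w_i(q_i)$. Apply the flash on $(s_{i-1},q_i)$, or on $[0,q_1)$ if $i=1$. Then $(\star)$ holds with $s_i$ replaced by $q_i$. We repeat this until $s_i\ge q_i$ for all $i$.

Now take the smallest $i$ with $s_i>q_i$, if there is one. In the same way, $P=L_{i-1}$ on $[s_{i-1},s_i]$, or on $[0,s_1]$ if $i=1$, and this interval contains $q_i$. The flash on $(q_i,s_{i+1})$, or on $(q_m,1]$ if $i=m$, replaces $s_i$ by $q_i$ in $(\star)$.

Each index is moved at most once. At the end $s_i=q_i$ for all $i$, and $(\star)$ says that $P=R$.
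\end{proof}

\begin{keyLem}\label{K2}
Let $\varphi\preceq\psi$. Let $\bar\varphi$ be the step function formed by the means of $\varphi$ on the cells of a finite partition of $[0,1]$, and let $m$ be the number of jumps of its zero-extension. Then at most $3m+1$ flashes transform $\psi$ into $\bar\varphi$.
\end{keyLem}

\begin{proof}
If $\bar\varphi=0$, use the flash on $[0,1]$. Otherwise, let $c$ be as in Definition \ref{D:order}, and put
\[
P(s):=\int_0^s\psi,\qquad R(s):=c+\int_0^s\bar\varphi.
\]
We use the above notations for $R$. The corners are partition points, so that $R(q_i)-kq_i=F_\varphi(q_i,k)+c$.

Divide $\{1,\dots,m\}$ into maximal blocks $B_1,\dots,B_n$ of consecutive indices with equal signs $e_i$. Let $j<n$, and let $i$ be the last index of $B_j$. Since $\lambda_i$ is the mean of $\varphi$ on $(q_i,q_{i+1})$, this interval contains a Lebesgue point $x_j$ with $e_{i+1}(\varphi(x_j)-\lambda_i)\ge0$. Together with $x_0=0$ and $x_n=1$, these points form a zigzag of $\varphi$. For every $i\in B_j$, we have $\sigma_j=e_i$, $q_i\in[x_{j-1},x_j]$ and $\lambda_{i-1},\lambda_i\in K_j$. Hence, with $J_j:=[y_{j-1},y_j]$, \eqref{order} gives
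\begin{equation}\label{support}
e_i\bigl(R(q_i)-kq_i\bigr)\le\max_{s\in J_j}e_i\bigl(P(s)-ks\bigr)\quad\text{for $i\in B_j$ and $k$ between $\lambda_{i-1}$ and $\lambda_i$.}
\end{equation}

For $i\in B_j$, let $a_i$ and $b_i$ be the smallest maximizers in \eqref{support} for $k=\lambda_{i-1}$ and $k=\lambda_i$, respectively. Adding the two maximality inequalities gives $e_i(\lambda_{i-1}-\lambda_i)(b_i-a_i)\ge0$. Also, $b_i=a_{i+1}$ within a block, and the intervals $J_j$ are ordered. Therefore
\begin{equation}\label{ab}
\begin{gathered}
a_1\le b_1\le a_2\le\dots\le a_m\le b_m,\\
e_i(P-L_{i-1})(a_i)\ge0,\qquad e_i(P-L_i)(b_i)\ge0.
\end{gathered}
\end{equation}

On $J_j$, let $\widehat P$ be the concave envelope of $P_{|J_j}$ if $\sigma_j=1$, and the convex envelope if $\sigma_j=-1$. It agrees with $P$ at the end-points of $J_j$. Let $s_i$ be the point of $[a_i,b_i]$ nearest to $q_i$. We claim that $\{s_i\}$ is a visit of $\widehat P$ to $R$.

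It suffices to treat $e_i=1$, since the other case follows by changing signs. If $q_i\le a_i$ or $q_i\ge b_i$, then \eqref{visit} follows from \eqref{ab} and $\widehat P\ge P$. Let $a_i<q_i<b_i$. The numbers $\lambda_{i-1}$ and $\lambda_i$ are supergradients of $\widehat P_{|J_j}$ at $a_i$ and $b_i$. Hence any supergradient $k$ at $q_i$ lies in $[\lambda_i,\lambda_{i-1}]$. By \eqref{support},
\[
\widehat P(q_i)-kq_i=\max_{s\in J_j}\bigl(P(s)-ks\bigr)\ge R(q_i)-kq_i.
\]
Since $s_i=q_i$ and $w_i(q_i)=R(q_i)$, the claim follows.

On each component of the open set $\{\widehat P\ne P\}$, the function $\widehat P$ is the chord of $P$. Apply the flashes on those components which contain some $s_i$. There are at most $m$ of them, and the resulting primitive agrees with $\widehat P$ at every $s_i$. Key-Lemma \ref{K1} completes the proof.
\end{proof}

\subsection{From flashes to temperature controls}

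We return to a general weight $\rho$. To each $\hat\eta\in C^\infty(\overline Q)$ with $\hat\eta(0)=0$, we associate the control
\begin{equation}\label{ctrl}
u:=\partial_t\hat\eta-\partial_x^2\hat\eta+g(\hat\eta),\qquad u_\Gamma(t,\ell):=\partial_t\hat\eta(t,\ell)+(-1)^{\ell-1}\partial_x\hat\eta(t,\ell).
\end{equation}
Then Lemma \ref{L:heat} applies to $r:=\eta-\hat\eta$, with $b=g(\hat\eta)-g(\hat\eta+r)-\alpha'(\eta)f_\varepsilon(\partial_x\theta)$ and $b_\Gamma=0$. In view of \eqref{apriori}, we get
\begin{equation}\label{track}
|\eta-\hat\eta|_{C(\overline Q)}\le C,\qquad|\bm\eta(t)-\hat{\bm\eta}(t)-\bm\eta_0|_{\mathbb X}\le C\sqrt t,
\end{equation}
with $C$ independent of $\hat\eta$.

Let $\mathscr S$ be the set of $\varphi\in H$ with the following property. There are times $t_n>0$ with $t_n\to0$, and functions $\hat\eta_n\in C_c^\infty((0,t_n)\times[0,1])$, whose associated solutions satisfy $\theta_n(t_n)\to\varphi$ in $H$. The set $\mathscr S$ contains $\theta_0$, and it is closed by a diagonal argument.

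\begin{keyLem}\label{K3}
Every flash maps $\mathscr S$ into itself.
\end{keyLem}

\begin{proof}
Each flash is a strong limit of flashes on intervals $I$ with $\overline I\cap\Gamma\subset I$, so it suffices to treat these. For such $I$, the functions $\psi\in V_0$ with $\partial_x\psi=0$ on $I$ form a dense subset of $X_I$.

Choose $\beta\in C^\infty([0,1])$, positive on $I$ and zero elsewhere, and $0\le\zeta\in C_c^\infty(0,1)$ with $\zeta=1$ on $[\frac13,\frac23]$. Let $\varphi\in\mathscr S$, with $t_n$ and $\hat\eta_n$ as above. Add to $\hat\eta_n$ the pulse
\[
n^2\zeta\bigl(n(t-t_n)\bigr)\beta(x),
\]
and put $t_n':=t_n+\frac1n$. By uniqueness, $\theta_n(t_n)$ is not affected.

By \eqref{growth} and \eqref{track}, we have $\alpha(\eta_n)\ge n^2\beta/C$ during the middle third of $(t_n,t_n')$. Hence \eqref{apriori} provides $s_n\in(t_n,t_n')$ with
\[
\int_\Omega\beta\bigl(f_\varepsilon(\partial_x\theta_n(s_n))-\varepsilon\bigr)dx\le\frac Cn.
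\]
By Jensen's inequality, $\int_J|\partial_x\theta_n(s_n)|\,dx\to0$ for every compact interval $J\subset I$. By Corollary \ref{C:nec}, we may pass to a subsequence such that $\theta_n(s_n)\to\varphi_1$ and $\theta_n(t_n')\to\varphi_2$ in $H$. Since $\theta_n(s_n)$ vanishes on $\Gamma$, we have $\varphi_1\in X_I$.

Let $\psi\in V_0$ with $\partial_x\psi=0$ on $I$. During $(t_n,t_n')$, \eqref{track} gives $|\eta_n|\le C$ outside $I$. So the right-hand side of \eqref{energy} is bounded there, uniformly in $n$. Integrating over $(t_n,s_n)$ and $(s_n,t_n')$, and letting $n\to\infty$, we obtain
\[
|\varphi_2-\psi|_\rho\le|\varphi_1-\psi|_\rho\le|\varphi-\psi|_\rho.
\]
By density, this holds for all $\psi\in X_I$. The choice $\psi=\varphi_1$ gives $\varphi_2=\varphi_1$. In the second inequality, replace $\psi$ by $s\psi$, square, and let $s\to\pm\infty$. This gives $(\varphi-\varphi_1,\psi)_\rho=0$ for all $\psi\in X_I$. Thus $\Pi_I\varphi=\varphi_2\in\mathscr S$.
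\end{proof}

\paragraph{Proof of Main Theorem \ref{M1} (I-A).}
An element of $\bigcap_\tau\mathscr R_\varepsilon(\tau)$ is a limit of states $[\bm\eta_n(t_n),\theta_n(t_n)]$ with $t_n\to0$. By Corollary \ref{C:nec} and Lemma \ref{L:closed}, it belongs to $\mathbb X\times\mathscr D(\theta_0)$.

Conversely, let $\varphi\preceq\theta_0$. By Key-Lemmas \ref{K2} and \ref{K3}, the step function formed by the weighted means of $\varphi$ on any partition belongs to $\mathscr S$. Letting the mesh tend to zero, we get $\varphi\in\mathscr S$. Let $t_n$ and $\hat\eta_n$ be the corresponding sequences.

Take $b\in C^\infty([0,1])$, and a smooth function $\tilde\zeta$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Add $\tilde\zeta(n(t-t_n))b(x)$ to $\hat\eta_n$, and put $t_n':=t_n+\frac1n$. By \eqref{track}, we have $\bm\eta_n(t_n')\to\bm\eta_0+[b,b_{|\Gamma}]$ in $\mathbb X$, and $\eta_n$ is bounded on $(t_n,t_n')\times\Omega$ uniformly in $n$. Hence \eqref{energy} gives
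\[
\limsup_{n\to\infty}|\theta_n(t_n')-\psi|_\rho\le|\varphi-\psi|_\rho\quad\text{for all }\psi\in V_0.
\]
Letting $\psi\to\varphi$ in $H$, we see that $\theta_n(t_n')\to\varphi$. Since the pairs $[b,b_{|\Gamma}]$ are dense in $\mathbb X$, every $\mathscr R_\varepsilon(\tau)$ contains $\mathbb X\times\{\varphi\}$.
\qed

\paragraph{Proof of Main Theorem \ref{M1} (I-B) and (I-C).}
Here $\kappa=0$, and $\mathscr D(\theta_0)$ is closed by Lemma \ref{L:closed}. Corollary \ref{C:nec} gives $\mathscr R_\varepsilon(\tau)\subset\mathbb X\times\mathscr D(\theta_0)$, and (I-A) gives the opposite inclusion.

By Theorem \ref{T:nec}, the final values of \eqref{lin} belong to $\mathscr D(\theta_0)$. Conversely, the component $\theta$ of a solution of (S)$_1$ solves \eqref{lin} with an admissible coefficient $a$. Its value at a time $t_*\in(0,T]$ is the final value for the coefficient $\frac{t_*}Ta(\frac{t_*}Tt,x)$. By (I-B), these values are dense in $\mathscr D(\theta_0)$.
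\qed

\section{Proof of Main Theorem \ref{M2}}

\paragraph{Proof of Main Theorem \ref{M2} (II-A).}
Let $\Pi$ be a finite product of flashes. If $\psi\in V_0$, then Key-Lemma \ref{K3} and (I-A), with $\theta_0=\psi$, show that $\Pi\psi\preceq\psi$. Since $\Pi$ is continuous, Lemma \ref{L:closed} extends this to all $\psi\in H$, and then to limits of the functions $\Pi\psi$.

The opposite inclusion follows from Key-Lemma \ref{K2}, by letting the mesh tend to zero. If $\varphi$ is a step function, we apply Key-Lemma \ref{K2} to the partition at its jumps.
\qed

\paragraph{Proof of Main Theorem \ref{M2} (II-B).}
As in Subsection \ref{SS:geom}, we may assume $\rho\equiv1$. We may also assume $\varphi\ne0$.

Let $\varphi\preceq\psi$. Apply the proof of Key-Lemma \ref{K2} to the uniform partition of small mesh $h$. Put $y_h(x):=b_i$ if $q_i$ is the last corner with $q_i\le x$, and $y_h(x):=0$ if $x<q_1$. By \eqref{ab}, $y_h$ is nondecreasing. By Helly's theorem, $y_h$ converges pointwise to a nondecreasing map $y$ along some sequence $h\to0$.

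Let $x\in\Omega$ be a point where $\varphi'(x)$ exists and is not zero, and let $[q,q+h)$ be the cell containing $x$. The mean of $\varphi$ on this cell minus its mean on the preceding cell equals $h\varphi'(x)+o(h)$. So, for small $h$, the point $q$ is a corner $q_i$ with $e_i=-\sgn\varphi'(x)$, and $\lambda_i\to\varphi(x)$. The last inequality in \eqref{ab} reads
\[
e_i\bigl[F_\psi(y_h(x),\lambda_i)-F_\varphi(q,\lambda_i)-c\bigr]\ge0,
\]
and \eqref{pointwise} follows in the limit.

Conversely, assume \eqref{pointwise}. Let $Z$ be the set of points where $\varphi'$ does not exist, or vanishes, or where the inequality fails. Since $\varphi$ is absolutely continuous and $\int_Z|\varphi'|\,dx=0$, the image $\varphi(Z)$ has measure zero. Given a zigzag, put $y_j:=y(x_j)$ for $0<j<n$.

Let $k\notin\varphi(Z)$ be an interior point of $K_j$. The derivative of $\sigma_jF_\varphi(\cdot,k)$ is positive at $x_{j-1}$ and negative at $x_j$. Hence its maximum on $[x_{j-1},x_j]$ is attained at an interior point $z$, where $\varphi(z)=k$. Since $z\notin Z$, we have $\sigma_j\varphi'(z)<0$, and \eqref{pointwise} gives
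\[
\sigma_j\bigl(F_\varphi(z,k)+c\bigr)\le\sigma_jF_\psi(y(z),k),\qquad y(z)\in[y_{j-1},y_j].
\]
Thus \eqref{order} holds with $\delta=0$ for a.e.\ $k\in K_j$, and hence for all $k\in K_j$.
\qed

\paragraph{Proof of Main Theorem \ref{M2} (II-C).}
For $0<k<k_*$, the function $F_\varphi(\cdot,k)$ increases strictly on $[l_\varphi(k),r_\varphi(k)]$, and does not increase on either side of this interval. By Fubini's theorem,
\[
F_\varphi(l_\varphi(k),k)=-\int_0^kl_\varphi,\qquad F_\varphi(r_\varphi(k),k)=\int_\Omega\varphi\,dx-\int_0^kr_\varphi.
\]
The same holds for $\psi$ when $0<k<|\psi|_{L^\infty(\Omega)}$. Every zigzag of $\varphi$ has $n=2$, and $k_1$ can be arbitrarily close to $k_*$. For $0<k<k_1$, \eqref{order} with $\delta=0$ says that there are $s_1\le y_1\le s_2$ with
\[
F_\psi(s_1,k)\le c+F_\varphi(l_\varphi(k),k),\qquad c+F_\varphi(r_\varphi(k),k)\le F_\psi(s_2,k).
\]
These inequalities imply $F_\psi(s_1,k)<F_\psi(s_2,k)$. Hence $k<|\psi|_{L^\infty(\Omega)}$, $s_1<r_\psi(k)$ and $s_2>l_\psi(k)$. Therefore they remain true with $s_1=l_\psi(k)$ and $s_2=r_\psi(k)$, that is,
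\[
\int_0^k(l_\varphi-l_\psi)\le c\le\int_\Omega(\psi-\varphi)\,dx-\int_0^k(r_\psi-r_\varphi).
\]
A constant $c$ satisfying this for all $k\in(0,k_*)$ exists precisely when \eqref{hump} holds. Conversely, given such a $c$, we obtain \eqref{order} by taking for $y_1$ a point which separates the two monotone parts of $\psi$.
\qed

\section{Proof of Main Theorem \ref{M3}}

In this Section, $\varepsilon=0$ and $u=0$. The upper bound uses the extinction argument for the total variation flow \cite{ACDM}. The lower bound rests on the Gaussian decay of heat, as does Miller's bound \cite{Miller} for the heat equation.

Given a solution $[\bm\eta,\theta]$, let $\tilde r$ solve
\[
\partial_t\tilde r-\partial_x^2\tilde r+g(\tilde r)=-\alpha'(\eta)|\partial_x\theta|,
\]
with the homogeneous dynamic boundary condition and the initial value $\bm\eta_0$. It exists by Proposition \ref{P:wp}, applied with zero initial angle. By Lemma \ref{L:heat} and \eqref{apriori},
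\begin{equation}\label{rt}
|\tilde r|_{C(\overline Q)}\le C,\qquad|\eta|_{C(\overline Q)}\le C\bigl(1+|u_\Gamma|_{L^2(0,T;H_\Gamma)}\bigr).
\end{equation}

\paragraph{Proof of Main Theorem \ref{M3} (III-B).}
\emph{Upper bound.} For $N>0$, put
\[
h(t,x):=\int_0^t\erfc\Bigl(\frac x{2\sqrt s}\Bigr)ds,\qquad\hat\eta(t,x):=Ne^{-L_gt}\bigl(h(t,x)+h(t,1-x)\bigr).
\]
Then $\hat\eta\ge0$, $\hat\eta(0)=0$ and $\partial_t\hat\eta-\partial_x^2\hat\eta=-L_g\hat\eta$. The derivatives $\partial_t\hat\eta$, $\partial_x\hat\eta$, $\partial_x^2\hat\eta$ are bounded by $CN$ up to the boundary. Define $u_\Gamma$ as in \eqref{ctrl}, so that $|u_\Gamma|\le CN$.

The function $r:=\eta-\hat\eta$ has the same boundary and initial conditions as $\tilde r$, and
\[
\partial_tr-\partial_x^2r=L_g\hat\eta-g(r+\hat\eta)-\alpha'(\eta)|\partial_x\theta|\ge-g(r)-\alpha'(\eta)|\partial_x\theta|.
\]
Testing the difference with $(\tilde r-r)^+$ gives $r\ge\tilde r\ge-C$. By \eqref{growth}, it follows that $\alpha(\eta)\ge\hat\eta/C$. Fix $\gamma\in(0,\frac12)$. Since $h$ decreases in $x$, we have
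\[
\alpha(\eta)\ge\Lambda:=\frac{N\gamma\tau}C\erfc\Bigl(\frac1{4\sqrt{(1-2\gamma)\tau}}\Bigr)\quad\text{on }[(1-\gamma)\tau,\tau]\times\Omega.
\]

Put $E:=|\sqrt{\alpha_0}\,\theta|_H$. We have $E\le C$ and $E\le C\int_\Omega|\partial_x\theta|\,dx$. On the above time-interval, \eqref{energy} with $\psi=0$ therefore gives
\[
\frac12\frac d{dt}E^2\le-\Bigl(\frac\Lambda C-C\Bigr)E.
\]
Hence $E(\tau)=0$ if $\Lambda=C_1/(\gamma\tau)$, where $C_1$ is a large constant independent of $\tau$. For the corresponding $N$, we have $\tau\log N\to\frac1{16(1-2\gamma)}$ as $\tau\downarrow0$, because $\log\erfc z\sim-z^2$ as $z\to\infty$. Letting $\gamma\downarrow0$ proves the upper bound.

\emph{Lower bound.} Let $\frac12\in\operatorname{supp}\theta_0$ and $0<d<\frac12$. Choose $\psi\in C_c^\infty(d,1-d)$ with $(\theta_0,\psi)_\rho\ne0$. Consider any control with $|u_\Gamma|_{L^2(0,\tau;H_\Gamma)}\le e^{d^2/(4\tau)}$, extended by zero. By \eqref{rt}, the function $w:=\eta-\tilde r$ satisfies
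\[
|w|\le Ce^{d^2/(4\tau)},\qquad|\partial_tw-\partial_x^2w|\le L_g|w|,\qquad w(0)=0.
\]
The comparison principle for the Dirichlet problem gives, for every $\mu>0$,
\[
|w(t,x)|\le Ce^{d^2/(4\tau)}e^{(L_g+\mu^2)t}\bigl(e^{-\mu x}+e^{-\mu(1-x)}\bigr).
\]
With $\mu=d/(2\tau)$, we find $|\eta|\le C$ on $(0,\tau)\times(d,1-d)$. Using $\theta\pm\psi$ as test functions in \eqref{VI}, we get
\[
|(\alpha_0\partial_t\theta,\psi)_H|\le\bigl(\nu^2|\partial_x\theta|_H+C\bigr)|\partial_x\psi|_H\quad\text{a.e. in }(0,\tau).
\]
By \eqref{apriori}, it follows that
\[
\bigl|(\alpha_0(\tau)\theta(\tau),\psi)_H-(\theta_0,\psi)_\rho\bigr|\le C\sqrt\tau\,|\partial_x\psi|_H.
\]
So $\theta(\tau)\ne0$ for all such controls, once $\tau$ is small. Thus $\liminf_{\tau\downarrow0}\tau\log\mathcal C(\tau)\ge d^2/4$, and we let $d\uparrow\frac12$.
\qed

\paragraph{Proof of Main Theorem \ref{M3} (III-A).}
By (III-B), some control gives $\theta(\tau/2)=0$. By \eqref{energy} with $\psi=0$, the angle then stays zero, whatever the later control. Continue with $u_\Gamma=0$ up to a time $t_1\in(\tau/2,\tau)$ with $\eta(t_1)\in H^2(\Omega)$. Such a time exists, since $\partial_x^2\eta\in\mathscr H$.

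Let $D:=(-2,4)$, and extend $\eta(t_1)-\eta_*$ to a compactly supported function $z_1\in H^2(D)$. Apply Proposition \ref{P:FI} with $\omega=(2,3)$, $t_2=\tau$ and $\tilde g=g(\eta_*+\cdot)$. The resulting solution $z$ belongs to $L^2(t_1,\tau;H^2(D))$.

Take $\zeta\in C_c^\infty(-1,2)$ equal to $1$ near $[0,1]$. Then $\zeta z$ solves the heat equation on $\mathbb R$, with a source in $L^2(t_1,\tau;H^1(\mathbb R))$ and an initial value in $H^2(\mathbb R)$. Hence $\partial_t(\zeta z)\in L^2(t_1,\tau;H^1(\mathbb R))$, and
\[
u_\Gamma(t,\ell):=\partial_tz(t,\ell)+(-1)^{\ell-1}\partial_xz(t,\ell)
\]
belongs to $L^2(t_1,\tau;H_\Gamma)$. By uniqueness, this control gives $\eta=\eta_*+z$ and $\theta=0$ on $[t_1,\tau]\times\overline\Omega$. In particular, $\eta(\tau)\equiv\eta_*$.
\qed

\section{Appendix}

We prove Theorem \ref{T:nec}. Fix $t\in(0,T]$, and put $B:=|\theta_0|_{L^\infty(\Omega)}$.

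\paragraph{\underline{Step 1: time-discretization.}}
Let $N\in\mathbb N$, $h:=t/N$ and $\rho_i:=\alpha_0(ih,\cdot)$. Average $a$ over $((i-1)h,ih)$, extend the result by reflection in $x$, and mollify it at the scale $1/N$. This gives functions $a_i\in C^1([0,1])$ with the same upper and lower bounds as $a$. Their piecewise constant interpolation converges to $a$ in $L^2((0,t)\times\Omega)$. Starting from $\theta^0:=\theta_0$, define $\theta^i\in V_0$ by
\begin{equation}\label{scheme}
\rho_i(\theta^i-\theta^{i-1})=h\,\partial_x(a_i\partial_x\theta^i),\qquad i=1,\dots,N.
\end{equation}
For $i\ge1$ we have $\theta^i\in C^2([0,1])$, and $|\theta^i|\le B$ by the maximum principle.

Testing \eqref{scheme} with $\theta^i$ bounds $h\sum_i|\partial_x\theta^i|_H^2+\sum_i|\theta^i-\theta^{i-1}|_H^2$ independently of $N$. Hence the piecewise constant interpolation of $\theta^i$ is bounded in $L^2(0,t;V_0)$, and the linear interpolation of $\rho_i\theta^i$ is bounded in $W^{1,2}(0,t;V_0^*)$. Every weak limit solves $\partial_t(\alpha_0\theta)-\theta\partial_t\alpha_0=\partial_x(a\partial_x\theta)$ with the initial value $\theta_0$, which is \eqref{lin}. The solution of \eqref{lin} is unique by the energy estimate. Therefore
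\[
\theta^N\to\theta(t)\quad\text{weakly in $H$, as }N\to\infty.
\]
By Lemma \ref{L:closed} and the lower semi-continuity of $\Var$, it suffices to prove \eqref{nec} for $\theta^N$.

Put $c_0:=0$, $c_i:=c_{i-1}+h\,a_i(0)\partial_x\theta^i(0)$, and
\[
G_i(x,k):=c_i+\int_0^x\rho_i(\theta^i-k)\,ds.
\]
Integrating \eqref{scheme} over $(0,x)$, we obtain
\begin{equation}\label{Gstep}
\bigl|G_i(x,k)-G_{i-1}(x,k)-h\,a_i(x)\partial_x\theta^i(x)\bigr|\le2\kappa Bh\quad\text{for }|k|\le B.
\end{equation}

\paragraph{\underline{Step 2: tracing the extrema backward.}}
Fix a zigzag $\{x_j\}$ of $\theta^N$, with levels $k_j$ and signs $\sigma_j$. A \emph{frame} for $\theta^i$ is a sequence $0=\xi_0<\dots<\xi_n=1$ such that
\[
\sigma_{j+1}\bigl(\theta^i(\xi_j)-k_j\bigr)\ge0\quad\text{for }0<j<n.
\]
The zigzag itself is a frame for $\theta^N$.

Let $\{\xi_j\}$ be a frame for $\theta^i$, with $i\ge1$. Put $E_0:=\{0\}$ and $E_n:=\{1\}$. For $0<j<n$, let $E_j$ be the component containing $\xi_j$ of the closed set $\{\sigma_{j+1}(\theta^i-k_j)\ge0\}$. For every $j=1,\dots,n$ and every interior point $k$ of $K_j$, we have
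\begin{equation}\label{sep}
\sigma_j(\theta^i-k)>0\ \text{ on }E_{j-1},\qquad\sigma_j(\theta^i-k)<0\ \text{ on }E_j.
\end{equation}
Hence the compact intervals $E_0,\dots,E_n$ are disjoint and lie in this order.

Put $\xi_0':=0$ and $\xi_n':=1$. For $0<j<n$, let $\xi_j'\in\Omega$ maximize $\sigma_{j+1}\theta^i$ over $E_j$. On each side of $\xi_j'$ there are arbitrarily close points where $\sigma_{j+1}\theta^i\le\sigma_{j+1}\theta^i(\xi_j')$. Indeed, on a side where $E_j$ continues we take points of $E_j$. On a side where $E_j$ ends at $\xi_j'$, we take points outside the above closed set. Since $\theta^i\in C^2$, it follows that
\[
\partial_x\theta^i(\xi_j')=0,\qquad\sigma_{j+1}\partial_x^2\theta^i(\xi_j')\le0.
\]
By \eqref{scheme}, $\sigma_{j+1}\theta^{i-1}(\xi_j')\ge\sigma_{j+1}\theta^i(\xi_j')$. Thus $\{\xi_j'\}$ is a frame for $\theta^{i-1}$. Note that it does not depend on $k$.

\paragraph{\underline{Step 3: the maximum principle between the traces.}}
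Let $k$ be an interior point of $K_j$, and let $z$ maximize $\sigma_jG_i(\cdot,k)$ over $[\xi_{j-1},\xi_j]$. By \eqref{sep}, the derivative of this function is positive on $E_{j-1}$ and negative on $E_j$. So $z$ lies strictly between $E_{j-1}$ and $E_j$, and in particular $z\in[\xi_{j-1}',\xi_j']$. At this interior maximum, $\theta^i(z)=k$ and $\sigma_j\partial_x\theta^i(z)\le0$. Now \eqref{Gstep} gives
\begin{equation}\label{maxstep}
\max_{[\xi_{j-1},\xi_j]}\sigma_jG_i(\cdot,k)\le\max_{[\xi_{j-1}',\xi_j']}\sigma_jG_{i-1}(\cdot,k)+2\kappa Bh.
\end{equation}
By continuity, this holds for all $k\in K_j$.

\paragraph{\underline{Step 4: conclusion.}}
Apply Steps 2 and 3 for $i=N,\dots,1$, and let $\{y_j\}$ be the resulting frame for $\theta_0$. We have
\[
G_0=F_{\theta_0},\qquad|G_N-c_N-F_{\theta^N}|\le2\kappa Bt\quad\text{for }|k|\le B.
\]
Summing \eqref{maxstep} therefore gives \eqref{order}, with $\varphi=\theta^N$, $\psi=\theta_0$, $c=c_N$ and $\delta=4\kappa Bt$. The constant $c_N$ does not depend on the zigzag, so $\theta^N\preceq_\delta\theta_0$.

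Finally, since $\{y_j\}$ is a frame for $\theta_0$,
\[
\sum_{j=1}^n|k_j-k_{j-1}|\le\sum_{j=1}^n|\theta_0(y_j)-\theta_0(y_{j-1})|\le\Var(\theta_0).
\]
Unless $\theta^N=0$, in which case there is nothing to prove, the supremum of the left-hand side over all zigzags is $\Var(\theta^N)$. This completes the proof of Theorem \ref{T:nec}.
\qed

\end{document}
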